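\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{ass}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{On a Short Proof of Corrected Robustness Bounds\\
in Constrained Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao-McPherson, Balta, Rupenyan and Lygeros proposed a forward-backward
iterative learning controller for constrained linear processes with noise
and polytopic uncertainty. Their main theorem bounds the distance to the
optimal input by a transient, a noise term and an offset. We show that the
bound is false as printed, and we prove a corrected version from a single
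inequality. The proof assumes a strongly convex quadratic cost, a non-empty
convex tightened constraint set, and an iteration matrix that is a
contraction at each vertex of the uncertainty set. One scalar example
attains all three corrected constants. The printed formulas follow once
their upper eigenvalue bounds are replaced by operator norms and the cost
weights are rescaled, an operation that leaves the controller unchanged.
\end{abstract}

\begin{IEEEkeywords}
Iterative learning control, Input-to-state stability, Robust control,
Variational inequalities
\end{IEEEkeywords}

\section{Introduction}

Iterative learning control (ILC) uses the error measured in one execution
of a task to correct the input for the next \cite{bristow}. Computing the
correction by optimization allows the designer to weigh error against
effort \cite{barton} and to impose constraints \cite{mishra}.
Liao-McPherson et al.\ \cite{source} studied such a controller under both
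noise and model mismatch. Their main result \cite[Thm.~2]{source} asserts
that every trial is feasible and that the input approaches a neighbourhood
of the optimum at a geometric rate.

The argument in \cite{source} has two parts. The first proves input-to-state
stability \cite{jiang} about the equilibrium of the loop. It combines
monotonicity estimates, a contraction result for forward steps, and
nonexpansiveness of projections. The second locates the equilibrium by
inverting a set-valued map and quoting a Lipschitz theorem for the inverse.

Two shorter analyses are known for closely related noise-free loops.
Colombino et al.\ \cite[Props.~3--4]{colombino} keep the two parts and quote
one theorem for each: convergence of the projection algorithm
\cite[Thm.~12.1.2]{fp}, and a sensitivity theorem for variational
inequalities (VIs). Balta et al.\ \cite[(9), (26)]{balta} compare the
iterates directly with the optimum, treat the mismatch as an additive term,
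and use the norm of the iteration matrix as the rate. Their recursion is
the closest antecedent of our proof, and we borrow both devices. The offset
it gives, however, depends on the step size and can exceed the true one by
an arbitrary factor.

Here both parts come from one inequality between two steps of the
controller. For moving points it gives the equilibrium, the rate and the
noise gain. For points at rest the step size cancels, and it gives the
offset. The proof uses no Lipschitz constant for the gradient, no
set-valued inverse and no separate sensitivity theorem. Apart from linear
algebra, it needs only the first-order condition for convex minimization
and Banach's fixed-point theorem.

The inequality itself is classical: it is firm nonexpansiveness of the
projection \cite{bc}. Adding two VIs, and solving a VI by a contraction,
go back at least to \cite{ls}. For the dependence of equilibria of
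contractions on a parameter, see \cite{dafermos,davydov}, and for vertex
tests of robustness, see \cite{ahn} and \cite[Prop.~5]{colombino}. The
offset we obtain has the form of \cite[Prop.~4]{colombino}. Our contribution
is the unified derivation and the correction of \cite{source}:
\begin{enumerate}[i)]
\item We prove feasibility, the distance bound with corrected constants,
and the cost bound, under the standing assumptions of \cite{source} with
its step-size condition replaced by a vertex contraction condition
(Theorem~\ref{thm:main}).
\item We recover the printed formulas, with operator norms in place of
largest eigenvalues and with suitably scaled weights
(Corollary~\ref{cor:printed}).
\item We show that neither adjustment can be omitted
(Section~\ref{sec:examples}). Thus we do not prove the literal statement
of \cite[Thm.~2]{source}, which is false.
\end{enumerate}

\textit{Notation:} The Euclidean and spectral norms are written
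$\|\cdot\|$. For a symmetric $W\succ0$ we put $\la x,z\ra_W=x^TWz$ and use
$\|\cdot\|_W$ for the associated vector and operator norms. The minimum and
maximum of $\la Bx,x\ra_W$ over $\|x\|_W=1$ are $\underline\lambda(B)$ and
$\overline\lambda(B)$. They are the extreme eigenvalues of the symmetric
part of $W^{1/2}BW^{-1/2}$. We write $\Pi^W_{\mc X}$ for the projection
onto $\mc X$ in $\|\cdot\|_W$, and we set $0^0=1$.

\section{Problem Setting}

We work in the setting of \cite{source}. In trial $k$, the input
$u_k\in\reals^n$ produces the output
\begin{equation}\label{eq:plant}
 y_k=Gu_k+w+d_k\in\reals^m,\qquad d_k\in\mc D .
\end{equation}
The aim is to track a reference $r$ while keeping $u_k\in\mc U$ and
$y_k\in\mc Y$, for closed convex sets $\mc U$ and $\mc Y$. The pair
$[G~w]$ is the same in every trial but is not known exactly.

\begin{ass}\label{ass:hull}
$[G~w]$ lies in the convex hull $\Theta$ of known matrices
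$[G_1~w_1],\dots,[G_N~w_N]$.
\end{ass}

\section{Optimization Based ILC Policy}

Fix symmetric weights $Q,R\succeq0$ and a model $M$ in the convex hull of
the $G_i$. Define
\begin{gather*}
 \phi(u)=\tfrac12\|Gu+w-r\|_Q^2+\tfrac12\|u\|_R^2,\\
 H=G^TQG+R,\qquad W=M^TQM+R,
\end{gather*}
where $\|x\|_Q^2=x^TQx$, and likewise for $R$. Let $\mc X$ be the set of
$u\in\mc U$ such that $G'u+w'+d\in\mc Y$ for all $[G'~w']\in\Theta$ and
$d\in\mc D$.

\begin{ass}\label{ass:posed}
$H\succ0$ and $W\succ0$; $\mc X$ is non-empty, closed and convex; and
$\mc D$ is compact and convex.
\end{ass}

The cost then has a unique minimizer $u^*$ on $\mc X$. The policy of
\cite{source} starts from $u_0\in\mc X$ and, with a step size $\alpha>0$,
sets
\begin{equation}\label{eq:policy}
 u_{k+1}=\Pi^W_{\mc X}\big(u_k-\alpha W^{-1}[M^TQ(y_k-r)+Ru_k]\big).
\end{equation}

\section{Analysis}

Put $\tilde H=M^TQG+R$ and
\begin{gather*}
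 A=W^{-1}\tilde H,\qquad A_i=W^{-1}(M^TQG_i+R),\\
 K=W^{-1}M^TQ,\qquad F(u)=Au+K(w-r).
\end{gather*}
By Assumption~\ref{ass:hull}, $A$ is a convex combination of the $A_i$.
A step from $x$ with forcing $p\in\reals^n$ is
\[
 S(x,p)=\Pi^W_{\mc X}\big(x-\alpha(F(x)+p)\big),
\]
so the closed loop \eqref{eq:plant}--\eqref{eq:policy} is
$u_{k+1}=S(u_k,Kd_k)$. An \emph{equilibrium} is a point $\bar u\in\mc X$
with $\la F(\bar u),v-\bar u\ra_W\ge0$ for all $v\in\mc X$. This is the
point denoted $\bar u$ in \cite{source}. Our step-size condition involves
known data only.

\begin{ass}\label{ass:step}
$\|I-\alpha A_i\|_W<1$ for $i=1,\dots,N$.
\end{ass}

Set $\eta=\|I-\alpha A\|_W$ and $\tilde\mu=\underline\lambda(A)$.
Under Assumptions~\ref{ass:hull}--\ref{ass:step},
\begin{equation}\label{eq:constants}
 \eta<1,\qquad \tilde\mu\ge(1-\eta)/\alpha>0 .
\end{equation}
The first inequality is convexity of the norm. The second follows from
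$1-\alpha\la Ax,x\ra_W=\la(I-\alpha A)x,x\ra_W\le\eta$ for $\|x\|_W=1$.

Recall that $x\in\mc X$ minimizes a differentiable convex function $h$ on
$\mc X$ if and only if $\nabla h(x)^T(v-x)\ge0$ for all $v\in\mc X$.
Applied to the projection, this says that $x^+=S(x,p)$ if and only if
$x^+\in\mc X$ and
\begin{equation}\label{eq:vi}
 \la x^+-x+\alpha(F(x)+p),\,v-x^+\ra_W\ge0\quad\forall v\in\mc X .
\end{equation}

\begin{lmm}\label{lmm:two}
Under Assumption~\ref{ass:posed}, let $x^+=S(x,p)$ and $z^+=S(z,0)$. Then
\begin{equation}\label{eq:moving}
 \|x^+-z^+\|_W\le\eta\|x-z\|_W+\alpha\|p\|_W .
\end{equation}
If $x^+=x$ and $z^+=z$, then also
\begin{equation}\label{eq:resting}
 \tilde\mu\|x-z\|_W\le\|p\|_W .
\end{equation}
\end{lmm}

\begin{proof}
Let $e=x-z$ and $e^+=x^+-z^+$. Take $v=z^+$ in \eqref{eq:vi} for the first
step, take $v=x^+$ for the second, and add:
\begin{equation}\label{eq:key}
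 \|e^+\|_W^2\le\la(I-\alpha A)e-\alpha p,\;e^+\ra_W .
\end{equation}
Cauchy--Schwarz gives \eqref{eq:moving}. If $e^+=e$, the terms $\|e\|_W^2$
in \eqref{eq:key} cancel, and then so does $\alpha$. This leaves
$\la Ae,e\ra_W\le-\la p,e\ra_W$, so
$\tilde\mu\|e\|_W^2\le\|p\|_W\|e\|_W$.
\end{proof}

To state the theorem, let $\bar d=\sup_k\|d_k\|$ and
\begin{gather*}
 g=(G-M)^TQ(Gu^*+w-r),\\
 \gamma=\frac{\alpha\|W^{-1/2}M^TQ\|}{1-\eta},\qquad
 \delta=\frac{\|W^{-1/2}g\|}{\tilde\mu}.
\end{gather*}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:hull}--\ref{ass:step} hold and $u_0\in\mc X$.
There is exactly one equilibrium $\bar u$, and $\|\bar u-u^*\|_W\le\delta$.
For every $k\ge0$ we have $u_k\in\mc U$, $y_k\in\mc Y$ and
\begin{align}
 \|u_k-\bar u\|_W&\le\eta^k\|u_0-\bar u\|_W+(1-\eta^k)\gamma\bar d,
 \label{eq:iss}\\
 \|u_k-u^*\|_W&\le\eta^k\|u_0-\bar u\|_W+\gamma\bar d+\delta .
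 \label{eq:main}
\end{align}
There are also $\beta_1,\beta_2>0$ such that, for all $u\in\reals^n$,
\begin{equation}\label{eq:cost}
 \phi(u)-\phi(u^*)\le\beta_1\|u-u^*\|_W+\beta_2\|u-u^*\|_W^2 .
\end{equation}
\end{thm}

\begin{proof}
Each $u_k$ lies in $\mc X$ and $[G~w]\in\Theta$, so the constraints hold by
the definition of $\mc X$.

By \eqref{eq:constants} and \eqref{eq:moving}, $S(\cdot,0)$ is a contraction
of $\reals^n$, so it has a unique fixed point $\bar u$. By \eqref{eq:vi},
its fixed points are exactly the equilibria.

Apply \eqref{eq:moving} to $u_{k+1}=S(u_k,Kd_k)$ and $\bar u=S(\bar u,0)$.
Since $\alpha\|Kd_k\|_W\le(1-\eta)\gamma\bar d$, we get
\[
 \|u_{k+1}-\bar u\|_W-\gamma\bar d
 \le\eta\big(\|u_k-\bar u\|_W-\gamma\bar d\big),
\]
and \eqref{eq:iss} follows by induction.

Next, $W^{-1}\nabla\phi(u^*)=F(u^*)+W^{-1}g$. The optimality condition for
$u^*$ is therefore \eqref{eq:vi} with $x^+=x=u^*$ and $p=W^{-1}g$. In other
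words, the optimum is at rest under a constant forcing:
$u^*=S(u^*,W^{-1}g)$. Now \eqref{eq:resting} gives
$\|u^*-\bar u\|_W\le\delta$, and adding this to \eqref{eq:iss} gives
\eqref{eq:main}.

Finally, with $e=u-u^*$ we have
$\phi(u)-\phi(u^*)=\nabla\phi(u^*)^Te+\frac12e^THe$. So \eqref{eq:cost}
holds with any positive $\beta_1\ge\|W^{-1/2}\nabla\phi(u^*)\|$ and with
$\beta_2=\frac12\|W^{-1/2}HW^{-1/2}\|$.
\end{proof}

This completes the proof. The rest of the section translates the result
into the constants of \cite{source}. In place of Assumption~\ref{ass:step},
that paper requires
\begin{equation}\label{eq:oldstep}
 \mu:=\min_i\underline\lambda(A_i)>0,\qquad 0<\alpha<2\mu/L^2,
\end{equation}
and its distance bound reads
\begin{equation}\label{eq:printed}
 \|u_k-u^*\|_W\le\eta_0^k\|u_0-\bar u\|_W+\gamma_0\bar d+\delta_0,
\end{equation}
where $\epsilon=1-\alpha\tilde L^2/\tilde\mu$ and
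\begin{gather*}
 \eta_0^2=1-(\tilde\mu/\tilde L)^2(1-\epsilon^2)
         =1-2\alpha\tilde\mu+\alpha^2\tilde L^2,\\
 \gamma_0=\frac{\|W^{1/2}M^TQ\|}{1-\eta_0},\qquad
 \delta_0=\|\tilde H\|_W\|g\|_W .
\end{gather*}
As printed, $L=\max_i\overline\lambda(A_i)$ and
$\tilde L=\overline\lambda(A)$. These numbers are used there as Lipschitz
constants, which in general they are not. The Lipschitz constants are
\begin{equation}\label{eq:lip}
 L=\max_i\|A_i\|_W,\qquad \tilde L=\|A\|_W .
\end{equation}
When $\mu>0$ and every $M^TQG_i$ is symmetric, the two definitions agree.

\begin{cor}\label{cor:printed}
Suppose Assumptions~\ref{ass:hull} and~\ref{ass:posed} hold,
$u_0\in\mc X$, and \eqref{eq:oldstep} holds with $L,\tilde L$ as in
\eqref{eq:lip}. Then Assumption~\ref{ass:step} holds, $|\epsilon|<1$ and
$\eta\le\eta_0<1$. If moreover $W\succeq\max\{\alpha,1/\mu\}I$, then
$\gamma\le\gamma_0$ and $\delta\le\delta_0$, so \eqref{eq:printed} holds.
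\end{cor}

\begin{proof}
For any square matrix $B$, expanding $\|x-\alpha Bx\|_W^2$ gives
\[
 \|I-\alpha B\|_W^2\le1-2\alpha\underline\lambda(B)+\alpha^2\|B\|_W^2 .
\]
Taking $B=A_i$ gives Assumption~\ref{ass:step}, and taking $B=A$ gives
$\eta\le\eta_0$. As $A$ is a convex combination of the $A_i$, we have
$\mu\le\tilde\mu\le\tilde L\le L$. Hence
$0<\alpha\tilde L^2/\tilde\mu<2$, so $|\epsilon|<1$ and $\eta_0<1$.

Let $c$ be the smallest eigenvalue of $W$, so that
$\|W^{-1}\|=\|W^{-1}\|_W=1/c$. From $c\ge\alpha$ we get
$\alpha\|W^{-1/2}M^TQ\|\le\|W^{1/2}M^TQ\|$, and so $\gamma\le\gamma_0$.
From $c\ge1/\mu$ we get
$1\le c\tilde\mu\le c\|W^{-1}\tilde H\|_W\le\|\tilde H\|_W$, and so
$\delta\le\|g\|_W/(c\tilde\mu)\le\delta_0$.
\end{proof}

The condition on $W$ is only a normalization. Replacing $(Q,R)$ by
$(sQ,sR)$ with $s>0$ multiplies $W$ by $s$. It leaves the policy, $u^*$,
$\bar u$, $\mu$ and $L$ unchanged, and the condition holds for large $s$.
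We also allow $\eta_0=0$, which \cite{source} excludes but which occurs
when $M=G$ and $\alpha=1$.

\begin{rmk}
Under the literal hypotheses of \cite{source}, every conclusion of
Theorem~\ref{thm:main} other than \eqref{eq:iss} and \eqref{eq:main} still
holds. Feasibility and \eqref{eq:cost} do not use
Assumption~\ref{ass:step}. The claims about $\bar u$ and $\delta$ do not
involve $\alpha$, so we may prove them with a step small enough for the
first part of Corollary~\ref{cor:printed}.
\end{rmk}

\section{Numerical Examples}\label{sec:examples}

Both examples are computed exactly, and both satisfy all the hypotheses of
\cite[Thm.~2]{source}. In each, $N=2$, $M=G_1$, $G=G_2$, $w=w_1=w_2=0$,
$\mc U=\reals^n$ and $\mc Y=\reals^m$.

\textit{Example 1 (the printed step condition allows divergence).}
Let $n=m=2$, $Q=I$, $R=0$, $r=0$, $\mc D=\{0\}$ and
\[
 M=I,\qquad G=\begin{bmatrix}1&-2\\2&1\end{bmatrix}.
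\]
Then $W=I$, $H=5I$, $A_1=I$, $A_2=A=G$ and $\bar u=u^*=g=0$. The symmetric
part of $G$ is $I$, so the printed definitions give
$\mu=L=\tilde\mu=\tilde L=1$. They admit every $\alpha\in(0,2)$, and
\eqref{eq:printed} becomes $\|u_k\|\le|1-\alpha|^k\|u_0\|$. In fact
$u_{k+1}=(I-\alpha G)u_k$, and hence
\[
 \|u_k\|=\big((1-\alpha)^2+4\alpha^2\big)^{k/2}\|u_0\|=\eta^k\|u_0\| .
\]
For $u_0\ne0$ the printed bound fails at every admitted step size, and the
loop diverges for $\alpha>2/5$. Rescaling the weights changes nothing.
Assumption~\ref{ass:step} holds exactly for $\alpha<2/5$, which is the
range in which the loop converges.

\textit{Example 2 (the noise gain and the offset).}
Let $n=m=1$, $M=1$, $G=2$, $Q=R=1/8$, $r=15$, $\mc D=[-D,D]$ and
$\alpha=1/3$. Then $W=1/4$, $\tilde H=3/8$, $K=1/2$, $\mu=1$ and
$L=\tilde L=\tilde\mu=3/2$, under either definition of $L$ and $\tilde L$.
Also $\bar u=5$, $u^*=6$ and $g=-3/8$. The two sets of constants are
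\[
 (\eta,\gamma,\delta)=\big(\tfrac12,\tfrac16,\tfrac12\big),\qquad
 (\eta_0,\gamma_0,\delta_0)=\big(\tfrac12,\tfrac18,\tfrac9{128}\big).
\]
The loop is $u_{k+1}-5=\frac12(u_k-5)-d_k/6$. With $u_0\le5$ and $d_k=D$
for all $k$,
\[
 \|u_k-u^*\|_W=2^{-k}\|u_0-\bar u\|_W+(1-2^{-k})\tfrac D6+\tfrac12 .
\]
So \eqref{eq:iss} and $\|\bar u-u^*\|_W\le\delta$ are equalities, and
\eqref{eq:main} is attained in the limit. Taking $D=0$ refutes $\delta_0$.
Taking $D$ large refutes $\gamma_0$, whatever fixed offset is used. The
causes are that \cite[(18)]{source} omits the factor $-\alpha W^{-1}$ on
the noise, and that \cite[Lemma~3]{source} takes $\|\tilde H\|_W$ as a
Lipschitz constant of the inverse map.

In this example Assumption~\ref{ass:step} allows $\alpha<4/3$, whereas
\eqref{eq:oldstep} allows $\alpha<8/9$. The recursion of
\cite[(26)]{balta} leads to the offset $\alpha\|W^{-1/2}g\|/(1-\eta)$. By
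\eqref{eq:constants} this is never smaller than $\delta$. Here it tends to
infinity as $\alpha\to4/3$, while $\delta=1/2$ remains exact.

\section{Conclusions}

Under a vertex contraction condition, the rate, noise gain and offset of
the policy \eqref{eq:policy} all follow from \eqref{eq:key}. Noise and
model mismatch enter that inequality through the same forcing term. The
resulting constants are attained. They imply the bound of \cite{source}
once its Lipschitz constants are corrected and its weights are normalized.

\end{document}
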